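# *A priori* probabilistic feasibility guarantees for interior-point equilibria of uncertain multi-agent games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash equilibria of a game with $N$ sampled affine constraints in $\mathbb R^d$ can be certified, whatever the solver, by counting the facets of the feasible polytope. We ask how safe the point returned by an interior-point solver is. Every scenario moves this point, redundant or not, so compression arguments do not apply. We prove that, for every monotone game and every barrier parameter fixed in advance, its probability of violation is $O((d+\ln(1/\beta))/N)$ with confidence $1-\beta$, and at most $3.62\,d/(N+1)$ on average. These orders are optimal. The result covers the analytic centre, inexact iterates and the limit of the central path. It fails if the barrier parameter is chosen after seeing the data: a central path can contain a point with probability of violation $(\lfloor d/2\rfloor-o(1))\ln N/N$, which to first order is the worst possible for any feasible point.

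*Keywords:* Scenario approach, Multi-agent games, Nash equilibria, Analytic centre, Central path

## 1. Introduction

Self-interested agents often share a resource whose limits are known only through data. The scenario approach enforces the constraints observed in $N$ independent samples and bounds the probability that the resulting decision violates a new one. Its guarantees are of two kinds.

The first kind concerns decisions determined by a few scenarios. The optimizer of a convex program in $\mathbb R^d$ has probability of violation $O((d+\ln(1/\beta))/N)$ with confidence $1-\beta$ (Campi and Garatti, 2008). So does the solution of a strongly monotone variational inequality (Paccagnan and Campi, 2019). Other rules can be certified through the size of a subsample that reproduces the decision (Campi et al., 2018); see Calafiore (2026) and Paccagnan and Tirlea (2026) for recent sharp results.

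The second kind concerns all feasible points at once. Pantazis et al. (2020a) certify the whole scenario polytope, and hence every Nash equilibrium (NE), through its number of facets $F_N$. Extensions treat convex constraints (Pantazis et al., 2020b) and solution sets (Fabiani et al., 2022). The facet count can grow linearly with $N$. Vapnik–Chervonenkis theory gives the order $d\ln(N/d)/N$ in all cases (Blumer et al., 1989), and Hanneke and Kontorovich (2021) replace the $N$ inside the logarithm by $F_{\lfloor N/2\rfloor}$. The logarithm cannot be removed from a bound that covers every point consistent with the data (Kontorovich and Larsen, 2026).

Pantazis et al. (2020a) treat all feasible points alike because they leave the solver unspecified. A common choice is an interior-point method. On their feasibility program it approaches the analytic centre, and on a game it follows a path of equilibria with logarithmic barriers. These points depend on all the scenarios, including those that define no facet, so guarantees of the first kind say nothing about them. The analytic centre has also been proposed as a classifier (Trafalis and Malyscheff, 2002), but we know of no distribution-free bound for it beyond those of the second kind. *Is the output of an interior-point method as safe as an optimizer, or as unsafe as the worst point of the polytope?*

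Our contributions are as follows.

1. For a fixed barrier parameter, the output is as safe as an optimizer, up to an absolute constant. This follows from a certificate that holds simultaneously at every interior point of the polytope (Theorem 4). We require neither strong monotonicity, nor a potential, nor non-degeneracy.
2. We bound the mean probability of violation with a small constant (Proposition 5). We also certify inexact iterates and the exact NE selected in the limit (Corollary 6).
3. For a barrier parameter that depends on the data, the output can be as unsafe as any feasible point. The two worst cases share the leading constant $\lfloor d/2\rfloor$ (Theorem 7).

Section 2 states the problem and Section 3 proves the guarantees. Section 4 gives examples that show their sharpness, and Section 5 concludes. Three auxiliary estimates are proved in the Appendix.

## 2. Scenario-based games with logarithmic barriers

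### 2.1 Gaming set-up

Agent $m\in\{1,\dots,M\}$ controls a block $x^m$ of $x\in\mathbb R^d$ and has a differentiable cost $J_m$. Let $G=(\nabla_{x^m}J_m)_{m=1}^M$. A scenario $\delta\in\Delta$ is a list of $q$ affine inequalities, called *rows*, with solution set $X_\delta$. The rates quoted above refer to the basic case $q=1$.

Given i.i.d. scenarios $\delta_1,\dots,\delta_N$ from an unknown law $\mathbb P$, put
$$\Pi_N=X\cap\bigcap_{i=1}^N X_{\delta_i},\qquad V(x)=\mathbb P\{\delta:x\notin X_\delta\},\qquad \mathbb V(\Pi_N)=\sup_{x\in\Pi_N}V(x).$$
By Fatou's lemma, $V$ is lower semicontinuous.

**Assumption 1.**

1. $X$ is a compact polytope, described by a fixed finite list of rows.
2. For every finite list of scenarios, some point strictly satisfies all their rows and those of $X$.
3. $G$ is continuous and monotone: $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in X$.

A point of $\Pi_N$ is a NE if no agent can lower its cost by a unilateral move within $\Pi_N$. Monotonicity makes $J_m$ convex in $x^m$. Hence, if $x^*\in\Pi_N$ and $G(x^*)^T(x-x^*)\ge-\eta$ on $\Pi_N$, no agent can gain more than $\eta$ at $x^*$. The case $G=0$ is the feasibility program "find $x\in\Pi_N$".

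### 2.2 Barrier equilibria

Let $\mathcal J_0$ index the rows of $X$, and $\mathcal J_i$ those of $\delta_i$. Let $\mathcal J$ be their disjoint union and $n=|\mathcal J|$. Row $j$ has slack $s_j(x)=b_j-a_j^Tx$. We write $\Pi_N^\circ$ for the set where all slacks are positive.

**Definition 2.** For $\tau>0$, the *barrier equilibrium* $x_\tau$ is the point of $\Pi_N^\circ$ with
$$G(x_\tau)+\tau\sum_{j\in\mathcal J}\frac{a_j}{s_j(x_\tau)}=0.\tag{1}$$
The curve $\tau\mapsto x_\tau$ is the *central path*. For $G=0$ it reduces to the *analytic centre*.

Since $X$ is bounded, the barrier $\Phi=-\sum_j\ln s_j$ is strictly convex. Existence follows from Brouwer's theorem applied to $x\mapsto\arg\min_y\{G(x)^Ty+\tau\Phi(y)\}$. Uniqueness follows from strict monotonicity of $G+\tau\nabla\Phi$. The solution is measurable in the data because its graph is Borel.

Multiplying (1) by $x-x_\tau$ gives
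$$\sum_{j\in\mathcal J}\frac{s_j(x)}{s_j(x_\tau)}=n+\frac{G(x_\tau)^T(x-x_\tau)}{\tau}.\tag{2}$$
The left side is non-negative on $\Pi_N$, so no agent can gain more than $n\tau$ at $x_\tau$.

### 2.3 Charging under an uncertain feeder limit

In the electric vehicle game of Pantazis et al. (2020a), $J_m(x)=(x^m)^T(A_0\sum_{m'}x^{m'}+b_0)$ with $A_0$ diagonal and non-negative. Thus $G$ is affine and monotone. Suppose that $X$ contains the charging requirements, and that a shared feeder imposes one row $a^Tx\le b$ with random loss factors $a$ and capacity $b$. The normal of this row varies between scenarios, so every sample may create a facet. The guarantees below do not depend on how many do.

## 3. Probabilistic guarantees of barrier equilibria

Fix $\tau>0$ and write
$$z_j=\frac{a_j}{s_j(x_\tau)},\qquad H=\sum_{j\in\mathcal J}z_jz_j^T,\qquad t_j(x)=z_j^T(x-x_\tau)=1-\frac{s_j(x)}{s_j(x_\tau)}.$$
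When $s_j(x)>0$, let $\ell_j(x)=\ln(1-t_j(x))$. We measure the distance from $x\in\Pi_N^\circ$ to $x_\tau$ by
$$D(x)=\sum_{j\in\mathcal J}\ln\cosh\ell_j(x)=\sum_{j\in\mathcal J}\ln\Big(1+\frac{t_j(x)^2}{2(1-t_j(x))}\Big).\tag{3}$$
This quantity is computable from the data, and $D(x_\tau)=0$.

The game enters the estimates only through the next lemma.

**Lemma 3.** Let $w_j\ge0$, with $w_j=1$ on $\mathcal J_0$. Let $y$ be the unique point that satisfies $s_j(y)>0$ whenever $w_j>0$, and
$$G(y)+\tau\sum_{w_j>0}w_j\frac{a_j}{s_j(y)}=0.$$
Then
$$\sum_{w_j>0}w_j\frac{t_j(y)^2}{1-t_j(y)}\le\sum_{j\in\mathcal J}(1-w_j)\,t_j(y).\tag{4}$$

*Proof.* Existence and uniqueness follow as for (1). Subtract (1), multiply by $y-x_\tau$ and use monotonicity. This gives $\sum_{w_j>0}w_jt_j/(1-t_j)\le\sum_jt_j$. Now substitute $t/(1-t)=t+t^2/(1-t)$. ∎

The main result is the following.

**Theorem 4.** Under Assumption 1, fix $\tau>0$ and $\beta\in(0,1)$, and define
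$$\epsilon(\beta)=\frac{12}{N}\Big(8d+\frac d2\ln q+\ln\frac6\beta\Big).$$
Then
$$\mathbb P^N\Big\{V(x)\le\epsilon(\beta)+\frac{36\,D(x)}N\ \text{ for all }x\in\Pi_N^\circ\Big\}\ge1-\beta .$$
In particular, $V(x_\tau)\le\epsilon(\beta)$ with confidence $1-\beta$.

*Proof.* We construct a random probability density that ignores about a fifth of the scenarios. It can therefore put little mass on feasible points with large $V$. We then show that it puts enough mass around $x_\tau$.

Step 1 is a PAC-Bayesian argument with a prior learned from part of the data (McAllester, 1999; Catoni, 2007). The reflection in Step 2 follows Herbrich and Graepel (2002). Step 5 is a smoothed form of the pigeonhole argument of Beck (1981).

*Step 1: a density that ignores some scenarios.* Independently of the data and of each other, declare each scenario an *anchor* with probability $1/5$. Give anchors weight $1$. Give every other scenario $i$ the weight $1+\chi_i-\chi_i'$, where all $\chi_i,\chi_i'$ are independent and uniform on $\{-\frac12,\frac12\}$. Each scenario then has weight $0$ with probability $1/5$. Rows inherit the weight of their scenario. Let $\mathbb E'$ denote expectation over this auxiliary randomness.

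Let $y$ be the point of Lemma 3 for these weights. Let $A$ consist of $\mathcal J_0$ and the rows of the anchors. Set
$$g(\rho)=\frac{16\rho^2}{(1+\rho)^4}=\cosh^{-4}\big(\tfrac12\ln\rho\big)\quad(\rho>0),\qquad g(\rho)=0\quad(\rho\le0),$$
and define the probability density
$$\gamma(x)=\frac1Z\prod_{j\in A}g\Big(\frac{s_j(x)}{s_j(y)}\Big).$$

Given the auxiliary variables, $\gamma$ is independent of the $N_0$ scenarios of weight zero. A fixed point $x$ satisfies all of these with probability $(1-V(x))^{N_0}$. Therefore, for $v\in[0,1]$,
$$\mathbb E\,\mathbb E'\int_{\Pi_N\cap\{V>v\}}\gamma\ \le\ \mathbb E'(1-v)^{N_0}=(1-v/5)^N\le e^{-Nv/5}.$$
It follows that $I=\mathbb E'\int_{\Pi_N}e^{NV/6}\gamma$ satisfies
$$\mathbb EI\le1+\int_0^\infty\frac N6e^{-Nv/30}\,dv=6.$$
By Markov's inequality, $I\le6/\beta$ with probability at least $1-\beta$. It thus suffices to prove, for every multisample and every $x\in\Pi_N^\circ$, that
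$$I\ge\exp\Big(\frac{NV(x)}{12}-3D(x)-8d-\frac d2\ln q\Big).\tag{5}$$

Fix the multisample and $x$. A linear change of coordinates alters neither side of (5), so we assume $H=I_d$. Then $H_A=\sum_{j\in A}z_jz_j^T$ satisfies $0\prec H_A\preceq I_d$.

*Step 2: reflection about $x$.* Put $p_j=a_j/s_j(x)$ and $H(x)=\sum_{j\in\mathcal J}p_jp_j^T$. If $|p_j^Tu|<1$ for all $j$, then $x\pm u\in\Pi_N^\circ$. Convexity of $X_\delta$ gives $V(x)\le V(x+u)+V(x-u)$. Also, for $\rho>0$ and $|t|<1$,
$$g(\rho(1+t))\,g(\rho(1-t))=\frac{256\rho^4(1-t^2)^2}{((1+\rho)^2-\rho^2t^2)^4}\ge g(\rho)^2(1-t^2)^2.$$
We pair the points $x\pm u$, apply the arithmetic–geometric mean inequality, and then use Lemma 8(i):
$$\int_{\Pi_N}e^{NV/6}\gamma\ \ge\ e^{NV(x)/12}\gamma(x)\int\prod_{j\in\mathcal J}\big(1-(p_j^Tu)^2\big)_+du\ \ge\ \frac{0.96^d\,e^{NV(x)/12}\,\gamma(x)}{\sqrt{\det H(x)}}.$$

Since $I_d=\sum_je^{2\ell_j(x)}p_jp_j^T$, Lemma 8(iii) gives $\frac12\ln\det H(x)\le-\sum_j\sigma_j\ell_j(x)$, where $\sigma_j\in[0,1]$ and $\sum_j\sigma_j=d$. As $|\ell|\le\ln2+\ln\cosh\ell$, this is at most $d\ln2+D(x)$. Hence
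$$\int_{\Pi_N}e^{NV/6}\gamma\ \ge\ 0.48^d\,e^{NV(x)/12-D(x)}\,\gamma(x).\tag{6}$$

*Step 3: the value of the density at $x$.* Define
$$\mathcal E=\sum_{j\in A}\frac{t_j(y)^2}{1-t_j(y)}=\sum_{j\in A}2\big(\cosh\ell_j(y)-1\big).$$
Apply Lemma 8(ii) to the vectors $a_j/s_j(y)=e^{-\ell_j(y)}z_j$, $j\in A$, and then apply Lemma 8(iii). Now writing $\sigma_j=z_j^TH_A^{-1}z_j$, we obtain
$$\ln Z\le d\ln6-\tfrac12\ln\det H_A+\sum_{j\in A}\sigma_j\ell_j(y).$$
Convexity of $\ln\cosh$ gives
$$-\ln g\Big(\frac{s_j(x)}{s_j(y)}\Big)=4\ln\cosh\frac{\ell_j(x)-\ell_j(y)}2\le2\ln\cosh\ell_j(x)+2\ln\cosh\ell_j(y).$$

For real $\ell$, put $C=\cosh\ell$ and $\phi=2(C-1-\ln C)\ge0$. Then $\ell\le\ln(2C)\le1+\phi$, because $3\ln C-2(C-1)\le3\ln\frac32-1<1-\ln2$. Consequently, for $\sigma\in[0,1]$,
$$\sigma\ell+2\ln C\le\sigma+2(C-1).$$
Summing over $A$ with $\ell=\ell_j(y)$ yields
$$\gamma(x)\ge(6e)^{-d}\sqrt{\det H_A}\;e^{-2D(x)-\mathcal E}.\tag{7}$$

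*Step 4: eliminating the game.* Let $\xi=\sum_j(w_j-1)z_j$, and let $v_j=2z_j^TH_A^{-1}\xi$ for $j\in A$. Then $2\xi=\sum_{j\in A}v_jz_j$, and (4) gives
$$2\mathcal E\le-2\xi^T(y-x_\tau)=-\sum_{j\in A}v_jt_j(y).$$
For $|v|\le1$ and $\rho=1-t>0$,
$$-vt-\frac{t^2}{1-t}=2-v-(1-v)\rho-\frac1\rho\le\big(1-\sqrt{1-v}\big)^2\le v^2.$$
Thus $\mathcal E\le\sum_{j\in A}v_j^2$ whenever all $|v_j|\le1$. In every case, therefore,
$$e^{-\mathcal E}\ge\psi(\xi),\qquad\psi(u)=\prod_{j\in A}\big(1-(2z_j^TH_A^{-1}u)^2\big)_+.\tag{8}$$

*Step 5: averaging over the weights.* Condition on $A$. Then $\xi=\zeta-\zeta'$, where $\zeta$ and $\zeta'$ are independent copies of
$$\sum_{i\text{ not an anchor}}\chi_i\sum_{j\in\mathcal J_i}z_j.$$
This vector is centred, and $\mathbb E'[|\zeta|^2\mid A]\le\frac q4\sum_j|z_j|^2=qd/4$.

Let $\kappa(u)=\psi(2u)=\prod_{j\in A}(1-(\tilde p_j^Tu)^2)_+$, where $\tilde p_j=4H_A^{-1}z_j$. We have $\sum_j\tilde p_j\tilde p_j^T=16H_A^{-1}\succeq16I_d$. Lemma 8(i) and integration by parts give, respectively,
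$$\int\kappa\ge0.24^d\sqrt{\det H_A},\qquad d\int\kappa=-\int u^T\nabla\kappa\ge32\int|u|^2\kappa .$$

The function $\psi$ is even and log-concave, so $\psi(\zeta-\zeta')\ge\sqrt{\kappa(u-\zeta)\kappa(u-\zeta')}$ for every $u$. By the Cauchy–Schwarz inequality,
$$\int\kappa(u-\zeta)\kappa(u-\zeta')\,du\le\psi(\xi)\int\sqrt{\kappa(u-\zeta)\kappa(u-\zeta')}\,du\le\psi(\xi)\int\kappa .$$
Let $U$ be independent of $\zeta$ with density $\kappa/\int\kappa$, and let $f$ be the density of $\zeta+U$. Taking expectations in the last display gives
$$\mathbb E'[\psi(\xi)\mid A]\ge\int\kappa\cdot\int f^2.$$

The second moment of $f$ is at most $qd/4+d/32\le9qd/32$. Jensen's inequality and the maximum entropy property of the Gaussian law give
$$\int f^2\ge\exp\int f\ln f\ge\Big(2\pi e\cdot\frac{9q}{32}\Big)^{-d/2}\ge(2.2\sqrt q)^{-d}.$$
Hence $\mathbb E'[\psi(\xi)\mid A]\ge(10\sqrt q)^{-d}\sqrt{\det H_A}$.

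Finally, any $d$ rows all belong to $A$ with probability at least $5^{-d}$. The Cauchy–Binet formula therefore gives $\mathbb E'\det H_A\ge5^{-d}\det H=5^{-d}$. Combining this with (6)–(8),
$$I\ge e^{NV(x)/12-3D(x)}\,(625\,e\sqrt q)^{-d}.$$
Since $625<e^7$, this proves (5). ∎

A much smaller constant is available for the mean. The argument uses leverage scores, which Atkinson and Vaidya (1995) employ to decide which cuts may be deleted without disturbing an analytic centre.

**Proposition 5.** Under Assumption 1 with $q=1$, for every $\tau>0$,
$$\mathbb E\,V(x_\tau)\le\frac{5+\sqrt5}{2}\cdot\frac d{N+1}.$$

*Proof.* Draw $N+1$ scenarios and define $z_j$, $H$ and $t_j$ from all of them. Let $y$ be the barrier equilibrium without scenario $i$. Suppose that $y$ violates this scenario, so that $t=t_i(y)>1$, and put $r^2=\sum_{j\ne i}t_j(y)^2$.

Since $1-t_j(y)\le1+r$ for $j\neq i$, (4) gives $r^2\le t(1+r)\le t^2+tr$. Hence $r\le\frac{1+\sqrt5}2t$. By the Cauchy–Schwarz inequality, $t^2\le(z_i^TH^{-1}z_i)(t^2+r^2)$, and so
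$$z_i^TH^{-1}z_i\ge\frac2{5+\sqrt5}.$$
The numbers $z_j^TH^{-1}z_j$ sum to $d$. Thus at most $\frac{5+\sqrt5}2d$ scenarios are violated when left out. By exchangeability, the expected number of such scenarios is $(N+1)\,\mathbb EV(x_\tau)$. ∎

These results carry over to the iterates of a solver and to their limit.

**Corollary 6.** Consider Assumption 1.

1. Fix a schedule $\tau_1,\tau_2,\dots$ in advance. With confidence $1-\beta$, the following holds for all $r$ simultaneously. Every $x$ with $(x-x_{\tau_r})^T\nabla^2\Phi(x_{\tau_r})(x-x_{\tau_r})\le\frac14$ satisfies
$$V(x)\le\epsilon\Big(\frac{\beta}{r(r+1)}\Big)+\frac9N.$$
2. If $G$ is semialgebraic, as in Section 2.3, then $x_{NE}=\lim_{\tau\downarrow0}x_\tau$ exists and is a NE. It satisfies $\mathbb P^N\{V(x_{NE})>\epsilon(\beta)\}\le\beta$ and, for $q=1$, the bound of Proposition 5.

*Proof.* For the first claim, $\sum_jt_j(x)^2\le\frac14$ implies $x\in\Pi_N^\circ$ and, by (3), $D(x)\le\frac14$. Apply Theorem 4 with a union bound over $r$.

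For the second, the central path is a bounded semialgebraic curve, so it converges as $\tau\downarrow0$. By (2), its limit is a NE. Lower semicontinuity gives $V(x_{NE})\le\liminf_{r\to\infty}V(x_{1/r})$, and both bounds follow from Fatou's lemma. ∎

## 4. Analytical examples

### 4.1 The analytic centre of a random box

Let $X=[0,1]^d$ and $G=0$. For each coordinate $l$, let the scenario be $x_l\le1/4$ with probability $p$. With the remaining probability, let it be the void row $0\le1$. If the constraint on coordinate $l$ is never sampled, the analytic centre has $x_l=1/2$ and violates it.

For $N\ge d$ and $p=1/N$, this gives $\mathbb EV(x_\tau)=\frac dN(1-\frac1N)^N$. If only one coordinate carries a random constraint, then $V(x_\tau)=p$ with probability $(1-p)^N$. Both terms in the order $(d+\ln(1/\beta))/N$ are therefore necessary.

### 4.2 The whole central path

Corollary 6 pays a logarithmic price for a choice among many barrier parameters. We now show that this price is real, and that a free choice removes the whole advantage over an arbitrary feasible point.

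**Theorem 7.** Fix $d\ge2$ and $\eta>0$. Let $q=1$ and $k=\lfloor d/2\rfloor$.

1. For every large $N$ there are a problem satisfying Assumption 1, with constant $G$, and a set $T_N$ of at most $N^k$ barrier parameters, such that
$$\mathbb P^N\Big\{\max_{\tau\in T_N}V(x_\tau)\ge(k-\eta)\frac{\ln N}N\Big\}\to1\qquad(N\to\infty).$$
2. Uniformly over all problems satisfying Assumption 1,
$$\mathbb P^N\Big\{\mathbb V(\Pi_N)>(k+\eta)\frac{\ln N}N\Big\}\to0\qquad(N\to\infty).$$

The first part adapts the oscillating central paths of Allamigeon et al. (2018). The comparison with a coordinatewise maximal point appears there and in Allamigeon et al. (2022). Kontorovich and Larsen (2026) also use one unseen sample in each of $d/2$ groups. The difficulty here is to make a single path visit every possible combination of unseen samples. The second part combines two standard tools and identifies the constant.

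*Proof of part 1.* Let $R=\lfloor N/(k\ln N)\rfloor$ and $p=(\ln N-2\ln\ln N)/N$. The variables are $v_0,\dots,v_{k-1}$ and $u_1,\dots,u_k$, together with $v_k$ if $d$ is odd. Put $u_0=1$. All agents have cost $v_0$.

For real $\alpha$, let $L_l(\alpha)=e^{-\alpha}u_{l-1}+e^{\alpha}v_{l-1}$. When $u_{l-1},v_{l-1}>0$,
$$L_l(\alpha)=2\sqrt{u_{l-1}v_{l-1}}\,\cosh(\theta_{l-1}-\alpha),\qquad\theta_{l-1}=\tfrac12\ln\frac{u_{l-1}}{v_{l-1}}.$$
The polytope $X$ is defined by non-negativity of all variables, by $v_0\le1$, and, for each $l=1,\dots,k$, by
$$u_l\le L_l(2jh_l)\quad(0\le j\le R),\qquad v_l\le c_l\,L_l((2j-1)h_l)\quad(1\le j\le R).$$
The rows for $v_k$ are omitted when $d$ is even. For $1\le l\le k$ and $1\le j\le R$, the scenario $(l,j)$ has probability $p$ and reads
$$u_l\le L_l((2j-1)h_l).$$
The remaining probability goes to the void row.

The total number of rows $n$ does not depend on the constants $h_l$ and $c_l$. We may therefore set
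$$h_k=2\ln(3n(n+1)),\qquad h_l=16Rh_{l+1},\qquad c_l=\frac{\cosh(3h_l/4)}{\cosh(h_l/4)}\in\big[\tfrac12e^{h_l/2},\,e^{h_l/2}\big].$$
A strictly feasible point is obtained by taking $v_0=1/2$ and then each successive variable positive and small enough.

*The maximal point.* For $\tau\in(0,1]$, define $\bar x(\tau)\in X$ by setting $v_0=\tau$ and giving each successive variable the largest value allowed by $X$. Then $\theta_0=\frac12\ln(1/\tau)$ ranges over $[0,\infty)$.

Say that $\theta_{l-1}$ lies in *window $j$* if $\theta_{l-1}=(2j-1)h_l+\omega$ with $0\le\omega\le h_l/4$. Every window is contained in $[0,2Rh_l]$. In window $j$, with $S=2\sqrt{u_{l-1}v_{l-1}}$, the point $\bar x(\tau)$ has
$$u_l=S\cosh(h_l-\omega),\qquad v_l=c_lS\cosh\omega .$$
This has three consequences.

- The point satisfies every scenario $(l,j')$ with $j'\ne j$, because $|\theta_{l-1}-(2j'-1)h_l|\ge2h_l-\omega$.
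- In scenario $(l,j)$, the ratio of the left side to the right side is $\cosh(h_l-\omega)/\cosh\omega\ge c_l>n(n+1)$.
- For $l<k$, the value $\theta_l$ is a continuous function of $\omega$. It equals $0$ at $\omega=h_l/4$. At $\omega=0$ it is at least $\frac12(h_l/2-\ln2)\ge h_l/8=2Rh_{l+1}$. Its range therefore covers every window of the next level.

Given $(j_1,\dots,j_k)\in\{1,\dots,R\}^k$, we can thus choose $\theta_{k-1},\dots,\theta_0$ in turn so that $\theta_{l-1}$ lies in window $j_l$ for every $l$. This determines a value of $\tau$. Let $T_N$ collect these $R^k$ values.

*Comparison with the central path.* Suppose that none of the scenarios $(l,j_l)$ is sampled, and take the corresponding $\tau$. Then $\bar x(\tau)\in\Pi_N$.

The origin is also feasible, so (2) gives $v_0(x_\tau)\le n\tau$. The upper bounds on $u_l$ and $v_l$ are increasing and positively homogeneous in $(u_{l-1},v_{l-1})$. By induction, $x_\tau\le n\,\bar x(\tau)$ coordinatewise.

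Next, at $x=\bar x(\tau)$ the right side of (2) is at most $n+1$. Each coordinate is itself a slack, so $\bar x(\tau)\le(n+1)x_\tau$. Since $\bar x(\tau)$ violates each scenario $(l,j_l)$ by a factor exceeding $n(n+1)$, the point $x_\tau$ violates all $k$ of them. Hence
$$V(x_\tau)\ge kp=(k-o(1))\frac{\ln N}{N}.$$

*Unseen scenarios.* The number of unsampled scenarios at a given level has mean $\mu=R(1-p)^N\sim(\ln N)/k$. Its indicators are pairwise negatively correlated, so its variance is at most $\mu$. By Chebyshev's inequality, every level has an unsampled scenario with probability at least $1-k/\mu\to1$.

*Proof of part 2.* We use a long second sample, as in Komlós et al. (1992), and the following bound of Clarkson and Shor (1989). Among $N'$ points in general position in $\mathbb R^d$, at most $C_d(N')^kr^{d-k}$ subsets of size at most $r$, for $r\ge1$, can be strictly separated from the others by a hyperplane. Strict separation survives small perturbations, so the bound also holds for degenerate or repeated points.

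Let $\epsilon=(k+\eta)\ln N/N$. Fix an integer $c$ with $(1-1/c)(k+\eta)>k$, and draw $cN$ scenarios. If $\mathbb V(\Pi_N)>\epsilon$, lower semicontinuity provides a rational point of $\Pi_N$ with $V>\epsilon$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. With at least this conditional probability, the point violates $r_0=\lfloor(c-1)N\epsilon\rfloor$ or more of the additional scenarios.

Let $x_0$ strictly satisfy all $cN$ scenarios. The scenarios violated by a point $x$ are those with $(a_i/s_i(x_0))^T(x-x_0)>1$, so the Clarkson–Shor bound counts the possible sets of violated scenarios. Given the unordered sample, a fixed set of size $r$ avoids the first $N$ positions with probability at most $e^{-r/c}$. Therefore
$$\mathbb P^N\{\mathbb V(\Pi_N)>\epsilon\}\le2C_d(cN)^k\sum_{r\ge r_0}r^{d-k}e^{-r/c}=O\big((\ln N)^dN^{k-(1-1/c)(k+\eta)}\big),$$
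which tends to zero. ∎

## 5. Concluding remarks

A barrier equilibrium of a monotone game depends on every scenario. Nevertheless, for a fixed barrier parameter it has the optimal order of violation, however many facets the polytope has. Along the whole central path the worst case is $\lfloor d/2\rfloor\ln N/N$ to first order, the same as over the whole polytope.

The constants in Theorem 4 are not optimized. Its gain over Vapnik–Chervonenkis bounds is one of order, and Proposition 5 is the more useful statement at moderate sample sizes. We have not determined the best constant in Proposition 5, or whether the term $d\ln q$ is necessary when a scenario has several rows.

## 6. Appendix

We use two published inequalities.

- **Šidák (1967).** For a centred Gaussian vector $W$, any vectors $p_j$ and any $c_j\ge0$,
$$\Pr\{|p_j^TW|\le c_j\ \text{for all }j\}\ge\prod_j\Pr\{|p_j^TW|\le c_j\}.$$
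- **Brascamp–Lieb, in the form of Ball (1989).** If unit vectors $e_j$ and numbers $\sigma_j>0$ satisfy $\sum_j\sigma_je_je_j^T=I_d$, then for integrable $f_j\ge0$,
$$\int_{\mathbb R^d}\prod_jf_j(e_j^Tu)^{\sigma_j}\,du\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{\sigma_j}.$$

**Lemma 8.** Let finitely many vectors $p_j\in\mathbb R^d$ satisfy $P=\sum_jp_jp_j^T\succ0$. Put $\sigma_j=p_j^TP^{-1}p_j$, so that $\sigma_j\in[0,1]$ and $\sum_j\sigma_j=d$. With $g$ as in the proof of Theorem 4:

(i) $\displaystyle\int\prod_j\big(1-(p_j^Tu)^2\big)_+\,du\ge0.96^d(\det P)^{-1/2}$.

(ii) $\displaystyle\int\prod_jg(1-p_j^Tu)\,du\le6^d(\det P)^{-1/2}$.

(iii) $\displaystyle\ln\det\sum_je^{\alpha_j}p_jp_j^T\ge\ln\det P+\sum_j\sigma_j\alpha_j$ for all real $\alpha_j$.

*Proof.* Discard zero vectors, which affect none of the statements. After a linear change of variables, $P=I_d$ and $\sigma_j=|p_j|^2$.

(i) Let $W$ be centred Gaussian with covariance $I_d/3$. Its density is at most $(2\pi/3)^{-d/2}$. Since $(1-t^2)_+=\int_0^1\mathbf 1\{|t|\le\sqrt c\}\,dc$, Šidák's inequality bounds the integral below by
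$$\Big(\frac{2\pi}3\Big)^{d/2}\prod_j\mathbb E\big(1-(p_j^TW)^2\big)_+\ge\Big(\frac{2\pi}3\Big)^{d/2}\prod_j\Big(1-\frac{\sigma_j}3\Big).$$
We have $1-\sigma/3\ge(2/3)^\sigma$ on $[0,1]$, and $\frac23\sqrt{2\pi/3}>0.96$. This proves (i).

(ii) Apply the Brascamp–Lieb inequality with $e_j=p_j/|p_j|$ and $f_j(s)=g(1-\sqrt{\sigma_j}\,s)^\lambda$, where $\lambda=1/\sigma_j\ge1$. The beta integral and the duplication formula give
$$\int f_j=\sqrt\lambda\,16^\lambda\,\mathrm B(2\lambda+1,2\lambda-1)=\frac{2\lambda}{2\lambda-1}\cdot2\sqrt{\pi\lambda}\;\frac{\Gamma(2\lambda)}{\Gamma(2\lambda+\frac12)}.$$
By log-convexity of $\Gamma$, the last ratio is at most $(2\lambda-\frac12)^{-1/2}$. Hence $\int f_j\le4\sqrt{2\pi/3}<6$.

(iii) By the Cauchy–Binet formula, the left side is the logarithm of a non-negative combination of exponentials of linear functions of $\alpha$. It is therefore convex in $\alpha$. Its gradient at $\alpha=0$ is $(\sigma_j)_j$, and the claim is the tangent inequality. ∎
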